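# Forgetting of the Prior by a Team of Observers via Dobrushin's Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter stability says that one observer of a partially observed Markov process recovers from a wrong prior. We ask the same of a team of observers who cannot communicate, and measure forgetting by the effect of the prior on the optimal cost of a joint decision. We consider control-free models on Polish spaces with conditionally independent sensors, finite action sets and bounded costs. For these we determine exactly which lower bounds (below one) on the Dobrushin coefficients guarantee forgetting: the bound for the transition kernel must be positive, and so must the bounds for all sensors but at most one. Under this condition, local finite window rules are near optimal at a polynomial rate that does not depend on the state or measurement spaces. A countable state example with one noiseless sensor shows that the rate cannot be made exponential. With two noiseless sensors, a finite model may never forget its prior although all of its filters are exponentially stable. For finite controlled models with unrestricted sensors and transition coefficient at least $d$, the worst-case effect of the prior on the optimal average cost is exactly $1-d$.

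## 1. Introduction

In a partially observed Markov process (POMP), an observer follows a hidden Markov chain through noisy measurements. The filter is the conditional law of the current state, and it is called stable if it forgets the prior from which it was started. Stability matters because of what it implies for decisions: a wrong prior is eventually harmless, and old measurements may be thrown away.

McDonald and Yüksel [19] proposed to replace the classical mixing assumption by a joint condition on the Dobrushin coefficients of the transition kernel $T$ and the measurement kernel $Q$. They proved exponential stability when $(1-\delta(T))(2-\delta(Q))<1$, and noted that this condition, oddly, favors uninformative sensors. For one observer, this feature comes from the proof, since an entropy argument needs only $\delta(T)>0$ [2].

In many systems there are several observers, each acting on its own measurements, and the cost depends on all of their actions. An observer's filter is then not a sufficient statistic, because old data may also help to predict what the others will do. So it is not clear that stable filters allow a team to forget anything.

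In this paper, we show that for a team the measurement coefficients are indispensable, and we find the exact condition on them. Consider control-free models with conditionally independent sensors $Q^1,\dots,Q^m$, finite action sets and bounded costs. If

$$\delta(T)>0\qquad\text{and}\qquad \delta(Q^i)>0\ \text{ for all but at most one } i,$$

then the prior is forgotten and local finite window rules are near optimal, at a polynomial rate. No other lower bounds on the coefficients give forgetting, apart from the trivial case $\delta(T)=1$. The displayed condition also does not give an exponential rate, whereas the classical mixing condition does.

### 1.1. Notation and Preliminaries

The model is control-free until Section 4. Let $\mathcal X,\mathcal Y^1,\dots,\mathcal Y^m$ be Polish spaces. Under $P^\mu$, the state $X_0,X_1,\dots$ is a Markov chain with prior $\mu$ and kernel $T:\mathcal X\to\mathcal P(\mathcal X)$. Given the whole state path, the measurements $Y^i_n$ are independent over $i$ and $n$, with laws $Q^i(\cdot|X_n)$. A sensor is *noiseless* if $Y^i_n$ is a deterministic function of $X_n$.

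We write $T(\mu)$ for the image of $\mu$ under $T$, and $Y_\Lambda=(Y_k)_{k\in\Lambda}$ for a set of times $\Lambda$. The total variation norm is $\|\sigma\|_{TV}=\sup_{\|f\|_\infty\le1}|\int f\,d\sigma|$. The $\ell^1$ and Euclidean norms of a vector are $|\cdot|_1$ and $|\cdot|_2$.

Observer $i$ has a finite action set $\mathcal U^i$. The team has a measurable cost $c:\mathcal X\times\mathcal U^1\times\dots\times\mathcal U^m\to[0,1]$.

**Definition 1.1.** A *rule at time $n$* is a tuple $\gamma$ of measurable maps $\gamma^i:(\mathcal Y^i)^{n+1}\to\mathcal U^i$. Its cost and the optimal cost are

$$J_n(\mu,\gamma)=E^\mu\, c\big(X_n,\gamma^1(Y^1_{[0,n]}),\dots,\gamma^m(Y^m_{[0,n]})\big),\qquad V_n(\mu)=\inf_\gamma J_n(\mu,\gamma).$$

We write $V_n(x)$ when the prior is the point mass at $x$. Private or common randomization does not lower $V_n$, since the randomness can be fixed at a favorable value.

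**Definition 1.2.** Let $\underline V_n=\inf_\mu V_n(\mu)$, $\overline V_n=\sup_\mu V_n(\mu)$ and $\Delta_n=\overline V_n-\underline V_n$. The model is *team stable* if $\Delta_n\to0$.

Earlier work is reviewed in Section 2. Section 3 contains the main bound (Theorem 3.8), the resulting criterion (Corollary 3.9), and the two constructions that show its limits (Theorems 3.3 and 3.12). Section 4 treats controlled models, Section 5 gives an application, and Section 6 concludes.

## 2. Literature Review

Filter stability for one observer is surveyed in [5]. Ergodicity of the signal alone is not enough [15], but ergodicity in total variation with nondegenerate measurements is [13]. Classical exponential bounds rest on the following assumption.

**Definition 2.1** ([18]). The kernel $T$ is *mixing* if there are a measure $\lambda$ and $\epsilon>0$ such that $\epsilon\lambda\le T(\cdot|x)\le\epsilon^{-1}\lambda$ for all $x$.

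Boyen and Koller [2] showed, for finite spaces, that the expected relative entropy between two filters contracts by the factor $1-\delta(T)$. The result of [19] states that, for a dominated channel and $\mu\ll\nu$, the expected total variation distance between the filters contracts by the factor

$$\alpha=(1-\delta(T))(2-\delta(Q)).\tag{2.1}$$

Rates under observability are given in [11]. Both [11] and [16] use filter stability to prove that finite window policies are near optimal.

The results that we know of for several decision makers rely on further structure. In [17] the agents exchange beliefs, in [3] all signals are public, and in [14] the agents have decoupled dynamics. The closest work is that of Mrani-Zentar and Yüksel [20], who obtain near optimal local finite memory policies without information sharing by assuming a joint conditional mixing condition. Their models are controlled, while our positive result is control-free. On the other hand, our hypotheses concern only the separate kernels, and we characterize when such hypotheses suffice.

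Three known ideas enter the proof of the main bound.

- The Dobrushin coefficient contracts every convex divergence [6, 7].
- A divergence that Bayes updates do not increase on average yields filter stability [2].
- A noisy version of a bounded function has bounded total influence. This is standard for independent inputs [21], and is used in [10] for non-communicating observers of an i.i.d. source.

We need these facts for dependent inputs whose paths may obey hard constraints, and we prove the versions that we use.

## 3. Main Result

The natural way to forget is to take a good rule and feed it an invented past followed by the true recent data. The difficulty is that the joined sequence may be impossible under the model. One observer can invent a past that fits its data. Separate observers need pasts that fit *jointly*, and nobody sees the joint data.

**Definition 3.1** ([9]). The Dobrushin coefficient of a kernel $K$ is

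$$\delta(K)=1-\tfrac12\sup_{x,x'}\|K(\cdot|x)-K(\cdot|x')\|_{TV}.$$

Equivalently, it is the infimum of the total mass of $K(\cdot|x)\wedge K(\cdot|x')$.

It follows that

$$\|K(\mu)-K(\nu)\|_{TV}\le(1-\delta(K))\|\mu-\nu\|_{TV},\qquad \delta(K^{\otimes\ell})\ge\delta(K)^\ell.\tag{3.1}$$

If $\delta(T)>0$, then $T$ has a unique invariant law, denoted by $\bar\mu$.

**Lemma 3.2.** The sequence $\underline V_n$ is nondecreasing, $\overline V_n$ is nonincreasing, and $\Delta_n\le1-\delta(T)$ for $n\ge1$. If $T$ is mixing with constant $\epsilon$, then $\Delta_n\le(1-\epsilon^2)^n$.

*Proof.* Conditioning on time $0$ and ignoring time $0$ give, respectively, the two inequalities

$$\inf_xV_n(T(\cdot|x))\le V_{n+1}(\mu)\le V_n(T(\mu)).$$

This proves monotonicity. Together with $|V_n(\mu)-V_n(\nu)|\le\frac12\|\mu-\nu\|_{TV}$ and (3.1), it gives $\Delta_{n+1}\le1-\delta(T)$.

If $T$ is mixing, then $T(\cdot|x)\ge\epsilon^2T(\mu)$ for all $x$ and $\mu$. Since $V_n$ is concave, $\underline V_{n+1}\ge\epsilon^2\overline V_{n+1}+(1-\epsilon^2)\underline V_n$. Hence $\Delta_{n+1}\le(1-\epsilon^2)\Delta_n$. $\square$

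### 3.1. Stable filters are not enough

We first show that the mixing condition in Lemma 3.2 cannot be replaced by a bound on $\delta(T)$ alone. The Fourier calculation is of the kind used for two-prover games in [12].

**Theorem 3.3.** Let $q\ge2$ be an integer, $d\in[1/q,1)$ and $\varepsilon>0$. There is a finite model with two noiseless sensors, $q$ actions per observer and $\delta(T)\ge d$ such that, for all $n$ and $x$,

$$V_n(x)=0,\qquad V_n(\bar\mu)\ge\Big(1-\frac1q\Big)\Big(1-\sqrt{\frac{qd-1}{q-1}}\Big)-\varepsilon.$$

*Proof.* Let $t_0$ be the square root in the statement, and choose $t_0<t<\rho<\min(1,t_0+\varepsilon)$. Write $\omega(a)=e^{2\pi\mathrm ia/q}$ for $a\in\mathbb Z_q$. For large $\ell$ there is a list of $\ell^2$ words in $\mathbb Z_q^\ell$ with two properties:

1. Any two words agree in at least $d\ell$ positions.
2. If $Z$ is drawn uniformly from the list, then $|E\,\omega(\zeta\cdot Z)|\le\rho$ for every nonzero $\zeta\in\mathbb Z_q^\ell$.

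To see this, draw all entries independently, each being $0$ with probability $t$ and uniform otherwise. Two entries agree with probability $t^2+(1-t^2)/q>d$. For $\zeta\ne0$, a random word $z$ satisfies $|E\,\omega(\zeta\cdot z)|\le t$. By Hoeffding's inequality, the probability that a property fails is at most $\ell^4e^{-c_0\ell}+4q^\ell e^{-c_0\ell^2}$ for some $c_0>0$, and this tends to zero.

*The model.* At each time draw, independently and uniformly, a word $Z_n$ from the list, a position $\iota_n\in\{1,\dots,\ell\}$ and a mask $W_n\in\mathbb Z_q^\ell$. With $\mathbf 1=(1,\dots,1)$, put

$$K_n=Z_{n-1}(\iota_n),\qquad W_n'=Z_n-K_n\mathbf 1-W_n.$$

The state is $X_n=(Z_n,\iota_n,K_n,W_n)$. The measurements are $Y^1_n=(\iota_n,W_n)$ and $Y^2_n=(\iota_n,W'_n)$. Actions lie in $\mathbb Z_q$, and the cost is $1\{u^1+u^2\ne K_n\}$. The previous state enters only through $K_n$, so the first property gives $\delta(T)\ge d$.

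*Known initial state.* We have

$$K_{n+1}=K_n+W_n(\iota_{n+1})+W'_n(\iota_{n+1}).$$

Each observer adds up its own terms, and observer 1 also adds $K_0$. This rule has cost zero.

*Stationary prior.* Under $\bar\mu$ we may take $Z_{-1},\dots,Z_n$ independent. Fix a rule with actions $U^1,U^2$, fix $a\ne0$, and condition on $\iota_{[0,n]}$. Then $f=\omega(aU^1)$ is a function of $W_{[0,n]}$, and $g=\omega(aU^2)$ is a function of $W'_{[0,n]}$. Expanding both in characters and averaging over the masks gives

$$E\,\omega\big(a(U^1+U^2-K_n)\big)=\sum_{\xi}\hat f(\xi)\hat g(\xi)\,E\,\omega\Big(\sum_{k=0}^n\xi_k\cdot(Z_k-K_k\mathbf 1)-aK_n\Big).$$

The last argument is a linear form in $Z_{-1},\dots,Z_n$. It is not the zero form, because adding $\mathbf 1$ to every $Z_k$ changes it by $-a$. By independence and the second property, each expectation on the right has modulus at most $\rho$. Parseval's identity and the Cauchy–Schwarz inequality then bound the whole sum by $\rho$. Averaging over all $a\in\mathbb Z_q$ yields

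$$P(U^1+U^2=K_n)\le\frac1q+\Big(1-\frac1q\Big)\rho.\qquad\square$$

**Remark 3.1.** For $d>1/2$, (2.1) shows that each observer's filter, and the filter based on the pooled data, is exponentially stable with $\alpha\le2(1-d)$. This can be made as small as we wish. Yet knowledge of $X_0$ keeps its value forever.

Finite windows also fail. A rule using only the times $[n-N,n]$ costs at least $V_N(T^{n-N}(\mu))$, which tends to $V_N(\bar\mu)$ as $n\to\infty$. For $d=1/q$, the theorem shows that the bound $1-d$ of Lemma 3.2 is sharp even in the limit.

### 3.2. The criterion

We now show that noise in the sensors removes this obstruction. The plan is to find a stretch of time whose measurements every observer can discard at little cost. The invented past then does not have to fit the recent data.

Throughout, $\kappa=\sqrt{1-\delta(T)^2}$.

**Lemma 3.4.** Let $X'\sim K(\cdot|X)$ and $\delta=\delta(K)$. For bounded $h$ and bounded $g\ge0$,

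$$\delta\operatorname{Var}h(X')\le E\operatorname{Var}(h(X')\,|\,X),\tag{3.2}$$

$$\operatorname{Var}\sqrt{E[g(X)|X']}\le(1-\delta^2)\operatorname{Var}\sqrt{g(X)}.\tag{3.3}$$

*Proof.* Let a signed measure $\sigma$ have positive and negative parts of masses $s_+$ and $s_-$. Applying (3.1) to the normalized parts gives

$$\|K(\sigma)\|_{TV}\le|s_+-s_-|+2(1-\delta)\min(s_+,s_-)=(1-\delta)\|\sigma\|_{TV}+\delta|s_+-s_-|.$$

Let $G$ be a bounded function of $X$, and let $\sigma$ have density $G-t$ with respect to the law of $X$. We obtain

$$E\,\Phi(E[G|X'])\le(1-\delta)E\,\Phi(G)+\delta\,\Phi(EG)\tag{3.4}$$

for $\Phi(s)=|s-t|$. Taking nonnegative combinations, adding affine functions and passing to uniform limits extends (3.4) to every continuous convex $\Phi$ on a compact interval.

With $\Phi(s)=s^2$, (3.4) reads $\operatorname{Var}E[G|X']\le(1-\delta)\operatorname{Var}G$. For $G=E[h(X')|X]$ it follows that

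$$\operatorname{Var}G=\operatorname{Cov}(E[G|X'],h(X'))\le\sqrt{(1-\delta)\operatorname{Var}G\,\operatorname{Var}h(X')}.$$

Thus $\operatorname{Var}G\le(1-\delta)\operatorname{Var}h(X')$, which is (3.2).

For (3.3), scale $g$ so that $Eg(X)=1$, and put $A=E\sqrt{g(X)}$ and $A'=E\sqrt{E[g(X)|X']}$. With $\Phi(s)=-\sqrt s$, (3.4) gives $A'\ge\delta+(1-\delta)A$. Therefore

$$1-A'^2\le(1-\delta)(1-A)\big(1+\delta+(1-\delta)A\big)\le(1-\delta^2)(1-A^2).\qquad\square$$

For random variables with values in Polish spaces, define

$$\beta(A;B\,|\,C)=E\,\|P(A\in\cdot\,|B,C)-P(A\in\cdot\,|C)\|_{TV}.$$

This is the total variation distance between the law of $(A,B,C)$ and the law obtained by making $A$ and $B$ conditionally independent given $C$. Hence $\beta$ is symmetric in $A$ and $B$, and it does not increase when either is replaced by a function of itself. It equals the supremum of its values over finite-valued functions of $A$. The triangle inequality gives

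$$\beta(A;(B,D)|C)\le\beta(A;D|C)+\beta(A;B|C,D),\qquad \beta(A;B|C,D)\le2\beta(A;(B,D)|C).\tag{3.5}$$

The next three lemmas concern a single observer, with any kernel $Q$ and any prior, on the times $[0,N]$. We write $X$ and $Y$ for the whole paths, and complements are taken in $[0,N]$.

**Lemma 3.5.** Let $W$ and $C$ be functions of $(X,Y)_{[0,a)}$, and let $a+L\le N$. Then

$$\beta\big(W;(X,Y)_{[a+L,N]}\,\big|\,C,Y_{[a,a+L)}\big)\le2\kappa^L.$$

*Proof.* We may assume that $W$ takes finitely many values. For $k\ge a$ put $\mathcal G_k=\sigma(C,Y_{[a,k)})$ and

$$p_k(w)=P(W=w\,|\,\mathcal G_k,X_k),\qquad H_k=\sum_wE\operatorname{Var}\big(\sqrt{p_k(w)}\,\big|\,\mathcal G_k\big).$$

Clearly $H_a\le1$. Given $X_k$, the pair $(Y_k,X_{k+1})$ is independent of $(W,\mathcal G_k)$. So $p_{k+1}(w)=E[p_k(w)|\mathcal G_{k+1},X_{k+1}]$. Applying (3.3) conditionally on $\mathcal G_{k+1}$ gives

$$H_{k+1}\le\kappa^2\sum_wE\operatorname{Var}\big(\sqrt{p_k(w)}\,\big|\,\mathcal G_{k+1}\big)\le\kappa^2H_k.$$

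Now let $k=a+L$. By the Markov property, the quantity to be bounded equals $\sum_wE\,|p_k(w)-E[p_k(w)|\mathcal G_k]|$. Any $p\ge0$ with mean $\bar p$ satisfies

$$E|p-\bar p|\le\sqrt{E(\sqrt p-\sqrt{\bar p})^2\,E(\sqrt p+\sqrt{\bar p})^2}=2\sqrt{\bar p\operatorname{Var}\sqrt p}.$$

Use this conditionally on $\mathcal G_k$, and apply the Cauchy–Schwarz inequality to the sum and the expectation. The result is at most $2\sqrt{H_k}\le2\kappa^L$. $\square$

**Lemma 3.6.** Let $\Lambda=[a,a+3L)\subset[0,N)$, and let $I=[a+L,a+2L)$ be its middle third. Then

$$\beta(Y_I;X_{\Lambda^c}\,|\,Y_{I^c})\le8\kappa^L.$$

*Proof.* By the first inequality in (3.5) and symmetry, the left side is at most

$$\beta(X_{[0,a)};Y_I\,|\,Y_{I^c})+\beta(Y_I;X_{[a+3L,N]}\,|\,Y_{I^c},X_{[0,a)}).$$

By the second inequality in (3.5), this is at most

$$2\beta\big(X_{[0,a)};Y_{[a+L,N]}\,\big|\,Y_{[0,a+L)}\big)+2\beta\big(Y_I;(X,Y)_{[a+3L,N]}\,\big|\,X_{[0,a)},Y_{[0,a+L)},Y_{[a+2L,a+3L)}\big).$$

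Apply Lemma 3.5 with starting times $a$ and $a+2L$, respectively. $\square$

So far only $\delta(T)$ has been used. The measurement coefficient enters through the next lemma, which holds for any law of the state path.

**Lemma 3.7.** Suppose $\delta(Q)>0$. Let $h$ be a bounded vector-valued function of $Y$, and let $\Lambda_1,\dots,\Lambda_M$ be disjoint sets of at most $\ell$ times each. Then

$$\sum_{j=1}^ME\,\big|E[h|X,Y_{\Lambda_j}]-E[h|X_{\Lambda_j^c}]\big|_2^2\le\delta(Q)^{-\ell}E|h|_2^2.$$

*Proof.* It suffices to treat scalar $h$. The variable $G_j=E[h|X,Y_{\Lambda_j}]$ is obtained by integrating out $Y_{\Lambda_j^c}$, so it is a function of $(X_{\Lambda_j^c},Y_{\Lambda_j})$. Apply (3.2), conditionally on $X_{\Lambda_j^c}$, to the product channel from $X_{\Lambda_j}$ to $Y_{\Lambda_j}$. By (3.1),

$$\delta(Q)^\ell\,E\operatorname{Var}(G_j|X_{\Lambda_j^c})\le E\operatorname{Var}(G_j|X).$$

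Given $X$, the blocks $Y_{\Lambda_j}$ are independent. Bessel's inequality therefore gives $\sum_j\operatorname{Var}(G_j|X)\le\operatorname{Var}(h|X)$. $\square$

**Theorem 3.8.** Assume $\delta(T)>0$ and $\delta(Q^i)>0$ for $i=2,\dots,m$, with $Q^1$ arbitrary. Let $L,M\ge1$ be integers, let $N=3LM$, and put

$$\varepsilon(L,M)=(4m+1)\big(1-\delta(T)^2\big)^{L/2}+\sum_{i=2}^m\sqrt{\frac{|\mathcal U^i|}{M\,\delta(Q^i)^{3L}}}.$$

For every prior $\mu$ and every rule $\gamma$ at time $N$, there is a rule $\gamma'$ such that

$$J_N(\nu,\gamma')\le J_N(\mu,\gamma)+\varepsilon(L,M)\qquad\text{for all priors }\nu.$$

In particular, $\Delta_n\le\varepsilon(L,M)$ for all $n\ge3LM$, and the model is team stable.

*Proof.* Expectations are under $P^\mu$. Let $f^i\in\mathbb R^{\mathcal U^i}$ be the indicator vector of the action of observer $i$. Extend $c(x,\cdot)$ multilinearly to probability vectors. Changing one argument from $p$ to $p'$ changes $c$ by at most $\frac12|p-p'|_1$.

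*Step 1: choosing a block.* Divide $[0,N)$ into $M$ intervals of length $3L$. For such an interval $\Lambda$ put

$$G^i=E[f^i|X,Y^i_\Lambda],\qquad H^i=E[f^i|X_{\Lambda^c}],\qquad e_i=E|G^i-H^i|_1.$$

For $i\ge2$, Lemma 3.7 and the Cauchy–Schwarz inequality show that the average of $e_i$ over the intervals is at most $(|\mathcal U^i|/(M\delta(Q^i)^{3L}))^{1/2}$. Let $\eta$ be the sum of these bounds. Fix an interval $\Lambda$ with $\sum_{i\ge2}e_i\le\eta$, and let $I=[b,b+L)$ be its middle third.

*Step 2: discarding the middle third.* For every $i$, including $i=1$, define

$$\tilde f^i=E[f^i|Y^i_{I^c}],\qquad \hat f^i=E[f^i|Y^i_{I^c},X_{\Lambda^c}].$$

The vector $\tilde f^i$ is a randomized rule that observer $i$ can carry out without $Y^i_I$. The vector $\hat f^i$ is used only for comparison. By Lemma 3.6, $E|\tilde f^i-\hat f^i|_1\le8\kappa^L$. Hence

$$Ec(X_N,\tilde f^1,\dots,\tilde f^m)\le Ec(X_N,\hat f^1,\dots,\hat f^m)+4m\kappa^L.\tag{3.6}$$

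*Step 3: comparison with the original rule.* Put $F^i=E[f^i|X]$ and $\hat F^i=E[\hat f^i|X]$. We claim that

$$E|F^i-H^i|_1\le e_i,\qquad E|\hat F^i-H^i|_1\le e_i.\tag{3.7}$$

The first bound is Jensen's inequality, since $F^i=E[G^i|X]$.

For the second, let $\mathcal H=\sigma(X_{\Lambda^c},Y^i_{\Lambda\setminus I})$. The variable $E[\hat f^i|X,Y^i_{\Lambda\setminus I}]$ is obtained from $\hat f^i$ by integrating out $Y^i_{\Lambda^c}$, so it is $\mathcal H$-measurable. By the tower property, it equals

$$E[\hat f^i|\mathcal H]=E[f^i|\mathcal H]=E[G^i|\mathcal H].$$

Thus $\hat F^i-H^i=E\big[E[G^i-H^i|\mathcal H]\,\big|\,X\big]$, and Jensen's inequality applies again.

The observers are independent given $X$, so

$$J_N(\mu,\gamma)=Ec(X_N,F^1,\dots,F^m),\qquad Ec(X_N,\hat f^1,\dots,\hat f^m)=Ec(X_N,\hat F^1,\dots,\hat F^m).$$

In both right sides, replace the arguments numbered $2,\dots,m$ by $H^2,\dots,H^m$. By (3.7), each expression changes by at most $\eta/2$. Now $X_N,H^2,\dots,H^m$ are functions of $X_{\Lambda^c}$, and

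$$E[F^1|X_{\Lambda^c}]=E[\hat F^1|X_{\Lambda^c}]=H^1.$$

So both new expressions equal $Ec(X_N,H^1,\dots,H^m)$. This is why one sensor needs no hypothesis. With (3.6), the rule $\tilde f$ costs at most $J_N(\mu,\gamma)+\eta+4m\kappa^L$.

*Step 4: inventing the past.* Condition on all states and measurements before time $b$, and on the private randomness used by $\tilde f$. Some realization has conditional cost no greater than the mean. Let $\gamma'$ be the deterministic rule obtained by inserting that realization into $\tilde f$, and let $x$ be its value of $X_{b-1}$.

The rule $\gamma'$ reads only the times $[b+L,N]$. Its cost is therefore the integral of a fixed $[0,1]$-valued function against the law of $X_{b+L}$. This law is $T^{L+1}(\cdot|x)$ under the conditioning, and $T^{L+1}(T^{b-1}(\nu))$ under a prior $\nu$. By (3.1), the two costs differ by at most $(1-\delta(T))^{L+1}\le\kappa^L$. This proves the stated inequality.

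Taking the infimum over $\mu$ and $\gamma$ gives $\Delta_N\le\varepsilon(L,M)$, and $\Delta_n$ is nonincreasing. Letting $M\to\infty$ and then $L\to\infty$ gives team stability. $\square$

**Corollary 3.9.** Let $m\ge1$ and $d_0,d_1,\dots,d_m\in[0,1)$. The following are equivalent.

1. Every model of Section 1.1 with $\delta(T)\ge d_0$ and $\delta(Q^i)\ge d_i$ for all $i$ is team stable.
2. $d_0>0$, and at most one of $d_1,\dots,d_m$ is zero.

*Proof.* Theorem 3.8 shows that 2 implies 1. If $d_0=0$, take a binary state that never moves, constant measurements, and the cost of guessing the state. Then $\Delta_n=1/2$ for all $n$. If two of $d_1,\dots,d_m$ vanish, use Theorem 3.3 with $q=2$, $d=\max(d_0,1/2)$ and small $\varepsilon$ for those two observers. Give the others constant measurements. $\square$

**Corollary 3.10.** Assume the hypotheses of Theorem 3.8, with $m\ge2$ and $\delta(T)<1$. Put

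$$a=\log\frac1{1-\delta(T)^2},\qquad b=\max_{i\ge2}\log\frac1{\delta(Q^i)},\qquad r=\frac a{2(a+3b)}.$$

There is a constant $C$, depending only on $a$, $b$, $m$ and the numbers of actions, such that the following hold with $\varepsilon_n=Cn^{-r}\sqrt{\log n}$ for $n\ge2$.

1. *Forgetting.* There is a number $v$ with $|V_n(\mu)-v|\le\Delta_n\le\varepsilon_n$ for all $\mu$.
2. *Finite windows.* For each $N\ge2$ there is one rule which, applied to the local measurements at times $[n-N,n]$, costs at most $V_n(\mu)+\varepsilon_N$ for every $n\ge N$ and every $\mu$.
3. *Incorrect priors.* If $J_n(\nu,\gamma)\le V_n(\nu)+\varepsilon$ and $\mu\ll\nu$, then for every $K>0$,
$$J_n(\mu,\gamma)\le V_n(\mu)+K(\varepsilon_n+\varepsilon)+\mu\Big(\frac{d\mu}{d\nu}>K\Big).$$

*Proof.* For large $n$, take $L=\lceil\log n/(a+3b)\rceil$ and $M=\lfloor n/(3L)\rfloor$. Then $\varepsilon(L,M)=O(n^{-r}\sqrt{\log n})$. Small $n$ are covered by enlarging $C$. Part 1 now follows from Lemma 3.2.

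For part 2, make the same choice with $N$ in place of $n$. Apply the theorem to a prior and a rule that nearly attain $\underline V_{3LM}$. Run the resulting $\gamma'$ on the last $3LM+1$ measurements, and use $\underline V_{3LM}\le V_n(\mu)$.

For part 3, the function $x\mapsto J_n(x,\gamma)-\underline V_n$ takes values in $[0,1]$ and has $\nu$-integral at most $\varepsilon_n+\varepsilon$. Integrate it against $\mu$, separately on $\{d\mu/d\nu\le K\}$ and on the complement. $\square$

### 3.3. The rate need not be exponential

For $m=1$, Theorem 3.8 with $M=1$ gives an exponential rate. We show that this fails for $m=2$. The idea is to ask the observers for a consistent account of the whole past, in a model where only the true account is consistent.

Let $q\ge9$ and $\mathsf F=\mathbb Z_q\setminus\{1,\dots,6\}$. Let $\xi_k=(S_k,\Omega_k)$ be independent and uniform on $\mathbb Z_q^2$. Define a Markov chain $Z_k=(S_k,R_k)$ by

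$$R_k=\begin{cases}S_{k-1}+S_k&\text{if }S_k\in\{1,2,3\},\\ R_{k-1}+S_k&\text{if }S_k\in\{4,5,6\}\text{ and }S_{k-1}\in\mathsf F,\\ \Omega_k&\text{otherwise.}\end{cases}$$

Its Dobrushin coefficient is at least $1-6/q$. In the stationary chain, $S_k\in\mathsf F$ implies $Z_k=\xi_k$, so $Z_k$ is always a function of $(\xi_{k-1},\xi_k)$. Call a pair $(z',z)$ *legal* if the transition from $z'$ to $z$ has positive probability. Every state has a legal predecessor.

Two elements of $\mathbb Z_q^2$ *avoid* each other if they differ in both coordinates. Given $Z$, let the $O_k$ be independent, with $O_k$ uniform among the elements that avoid $Z_k$. This channel has Dobrushin coefficient $((q-2)/(q-1))^2$.

**Lemma 3.11.** Let $Z$ be stationary. For $0\le k\le n$, let $(a'_k,a_k)$ be a legal pair determined by $Z_{[0,n]}$. For $-1\le k\le n$, let $b_k\in\mathbb Z_q^2$ be determined by $O_{[0,n]}$. Consider the tests

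$$b_n\text{ avoids }Z_n,\qquad b_k\text{ avoids }a_k,\qquad b_{k-1}\text{ avoids }a'_k\qquad(0\le k\le n).$$

At least one test fails with probability at least $c_q$, where $c_q>0$ does not depend on $n$.

*Proof.* Let $Z$ and $O$ denote the paths on $[-3,n+3]$. All constants below depend only on $q$.

*Step 1: local patterns remain possible.* For $0\le k\le n+1$ we claim that

$$P\big(S_{k-1}=v,\ S_k\in\{1,2,3\}\,\big|\,O\big)\ge q^{-8}\quad\text{if }v\ne O_{k-1}(1),\tag{3.8}$$

$$P\big(S_{k-1}\in\mathsf F,\ R_{k-1}=v,\ S_k\in\{4,5,6\}\,\big|\,O\big)\ge q^{-8}\quad\text{if }v\ne O_{k-1}(2).\tag{3.9}$$

Given $O$, the sequence $\xi$ is uniform on the *compatible* sequences, those for which every $Z_j$ avoids $O_j$. It suffices to turn any compatible sequence into a compatible one in the desired event by changing only $\xi_{k-2},\dots,\xi_{k+1}$. Such a map is at most $q^8$-to-one.

First choose $\xi_{k-1}$ avoiding $O_{k-1}$, with $S_{k-1}=v$ for (3.8), or with $S_{k-1}\in\mathsf F$ and $\Omega_{k-1}=v$ for (3.9). Next choose $S_k$ in the required triple so that $Z_k=(S_k,v+S_k)$ avoids $O_k$. This excludes at most two values.

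Finally, for $j=k-2$ and $j=k+1$, choose $\xi_j$ with $S_j\in\mathsf F$ so that $Z_j=\xi_j$ avoids $O_j$ and $Z_{j+1}$ avoids $O_{j+1}$. This excludes at most two values of $S_j$ and two of $\Omega_j$, and $|\mathsf F|\ge3$. The claim follows.

*Step 2: small events are weakly correlated.* For $A\in\sigma(Z)$ and $B\in\sigma(O)$ with $0<P(A)<1$, we claim that

$$P(A\cap B)^2\le C_1\frac{P(A)P(B)}{\log(1/P(A))}.\tag{3.10}$$

Let $F=P(B|Z)$. The variable $\xi_k$ affects only $Z_k$ and $Z_{k+1}$. Apply Lemma 3.7 to the sets $\{k,k+1\}$, separately for even and odd $k$. With Jensen's inequality, this gives

$$\sum_kE\operatorname{Var}(F\,|\,\xi_j,\ j\ne k)\le\sum_kE\operatorname{Var}(F\,|\,Z_{\{k,k+1\}^c})\le C_2P(B).$$

The logarithmic Sobolev inequality for products of a fixed finite uniform distribution [8] bounds $\operatorname{Ent}(F^2)=E[F^2\log(F^2/EF^2)]$ by a constant times the left side. The constant does not depend on the number of factors.

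The variational formula for entropy, with test function $1_A\log(1/P(A))$, now gives

$$E[F^21_A]\log\frac1{P(A)}\le\operatorname{Ent}(F^2)+E[F^2]\log2\le C_1P(B).$$

Since $P(A\cap B)^2\le P(A)E[F^21_A]$, this proves (3.10).

*Step 3: truthfulness propagates backwards.* Let $\phi$ be the largest failure probability of a test. Put $A_k=\{a_k\ne Z_k\}$ and $B_k=\{b_k\ne O_k\}$.

If $a_k(j)\ne Z_k(j)$, then $O_k(j)=a_k(j)$ with conditional probability $1/(q-1)$ given $Z$. In that case $b_k(j)\ne O_k(j)$ or a test fails. Hence

$$P(A_k)\le q\big(P(A_k\cap B_k)+\phi\big).\tag{3.11}$$

Fix $k$, and let $B^j=\{b_{k-1}(j)\ne O_{k-1}(j)\}$ and $A'=\{a'_k(1)\ne S_{k-1}\}$. On $B^1$, use (3.8) with $v=b_{k-1}(1)$. If the event in (3.8) occurs and $a_k=Z_k$, legality forces $a'_k(1)=v$, and a test fails. Thus

$$P(B^1)\le q^8(P(A_k)+\phi).$$

The argument for (3.11) gives $P(A')\le q(P(B^1)+\phi)$.

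On $B^2$, use (3.9) with $v=b_{k-1}(2)$. If the event in (3.9) occurs outside $A_k\cup A'$, legality forces $a'_k(2)=v$, and a test fails. Thus $P(B^2)\le q^8(P(A_k)+P(A')+\phi)$. Altogether, for some $C_3\ge q^8$,

$$P(B_{k-1})\le C_3\big(P(A_k)+\phi\big).\tag{3.12}$$

Let $C_4=(2q+1)C_3$. The first test, with (3.8) and (3.9) at $k=n+1$, gives $P(B_n)\le2q^8\phi\le C_4\phi$.

Suppose that $P(B_k)\le C_4\phi$. By (3.11), $P(A_k)\le q(C_4+1)\phi$. If $\phi$ is below a constant depending only on $q$, then (3.10) gives $P(A_k\cap B_k)\le\phi$. So (3.11) improves to $P(A_k)\le2q\phi$, and (3.12) gives $P(B_{k-1})\le C_4\phi$.

For such $\phi$, induction yields $P(B_{-1})\le C_4\phi$. But $b_{-1}$ and $O_{-1}$ are independent given $Z$, so $P(B_{-1})\ge1-(q-1)^{-2}$. Hence $\phi$ is bounded below by a positive constant. $\square$

**Theorem 3.12.** For every $d<1$ and $s>1$, there is a two-observer model with a countable state space, finite action sets, a noiseless first sensor, $\delta(T)\ge d$ and $\delta(Q^2)\ge d$, such that $\Delta_n\ge c'(n+1)^{-s}$ for some $c'>0$ and all $n$.

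*Proof.* Let $X_n=(Z_n,\tau_n,D_n)$. The last two components are drawn afresh and independently at each time. The mask $D_n$ is uniform on $\mathbb Z_q^2$, and $P(\tau_n=j)=w_j$ is proportional to $(j+1)^{-s}$ for $j\ge0$.

Observer 1 sees $(Z_n,\lceil\tau_n/2\rceil)$ and chooses a legal pair $(a',a)$. Observer 2 sees $O_n$ and, independently with probability $p$, also $(\lfloor\tau_n/2\rfloor,D_n)$. It chooses $u\in\mathbb Z_q^2$. Both Dobrushin coefficients exceed $d$ if $q$ is large and $p>0$ is small.

The cost is zero if $u+D_n$ avoids the following element, and one otherwise:

$$Z_n\ \text{ if }\tau_n=0,\qquad a\ \text{ if }\tau_n\text{ is odd},\qquad a'\ \text{ if }\tau_n\ge2\text{ is even}.$$

When observer 2 does not see $D_n$, the expected cost is $p_0=1-(1-1/q)^2$ under every rule.

Take the stationary prior and any rule at time $n$. Condition on $D_n$, on observer 2 seeing it, and on all earlier indices, masks and erasures. These are independent of $(Z,O,\tau_n)$. Define:

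- $(a'_k,a_k)$ as the action of observer 1 when $\lceil\tau_n/2\rceil=n-k+1$;
- $b_k$ as the value of $u+D_n$ when $\lfloor\tau_n/2\rfloor=n-k$.

The values $\tau_n=0,\dots,2n+2$ then run exactly the tests of Lemma 3.11. Therefore

$$V_n(\bar\mu)\ge(1-p)p_0+p\,c_q\,w_{2n+2}.$$

If $X_0$ is known, the observers agree in advance on a legal extension of $Z_0$ to negative times, and on values $O_k$ that avoid it. They answer with $(a'_k,a_k)=(Z_{k-1},Z_k)$ and $b_k=O_k$ for all $k\le n$. Every test is passed, so $V_n(x)\le(1-p)p_0$. $\square$

**Remark 3.2.** The restriction on the action sets in Theorem 3.8 cannot simply be dropped. Use the finite chain $Z$ with measurements $Z_n$ and $O_n$. Let each action be an infinite sequence of answers, indexed by the lag $n-k$, and charge cost one if any test fails. Lemma 3.11 then gives $\Delta_n\ge c_q$ for all $n$.

Team stability does extend to compact metric action sets when the functions $c(x,\cdot)$ are uniformly equicontinuous. Indeed, passing to finite nets changes every $V_n(\mu)$ by a uniformly small amount.

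## 4. Controlled Case

Suppose now that the observers act at every time, and that the joint action $u$ selects the kernel $T(\cdot|x,u)$. As in [19], put $\tilde\delta(T)=\inf_u\delta(T(\cdot|\cdot,u))$. A policy lets each observer use its own past measurements and actions, together with common randomness. The optimal average cost is

$$\mathcal V(\mu)=\inf\ \limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}E^\mu c(X_k,U_k),$$

where the infimum is over policies.

When $\tilde\delta(T)>1/2$, the filter of a centralized observer of a finite model is exponentially stable under every policy [19, Theorem 4.1]. For a team with unrestricted sensors, we can identify the worst-case lasting effect of the prior at every level of the coefficient. The example uses the inner product extractor of [4].

**Theorem 4.1.** Let $0<d<1$. Over all finite controlled two-observer models with $\tilde\delta(T)\ge d$ and costs in $[0,1]$, and over all priors $\mu,\nu$,

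$$\sup\,|\mathcal V(\nu)-\mathcal V(\mu)|=1-d.$$

*Proof. Upper bound.* Take any policy for $\mu$. Under $\nu$, let the observers draw a fictitious time-zero state and measurements from $P^\mu$, using their common randomness. They run the policy with these measurements in place of the true initial ones. Given the fictitious data and $U_0$, the true and fictitious laws of $X_1$ overlap in mass at least $d$. So each later expected cost changes by at most $1-d$.

*Lower bound.* Let $\mathcal S=\mathbb Z_2^\ell\times\mathbb Z_2$. A state is a pair $x=(s^1,s^2)\in\mathcal S^2$, where $s^i=(v^i,t^i)$. Its *color* is

$$\chi(x)=v^1\cdot v^2+t^1+t^2\pmod2.$$

Observer $i$ sees $s^i$ and chooses an action in $\mathcal S$. The cost is $\chi(x)\in\{0,1\}$. With $\lambda_j$ the uniform law on the states of color $j$, set

$$T(\cdot|x,u)=\begin{cases}\lambda_{\chi(u)}&\text{if }u=x,\\ d\,\lambda_{\chi(u)}+(1-d)\lambda_1&\text{if }u\ne x.\end{cases}$$

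Then $\tilde\delta(T)\ge d$. If each observer repeats its current measurement, the color never changes. Hence $\mathcal V(\lambda_0)=0$.

The law $\lambda_j$ has uniform marginals and density $1\pm(-1)^\chi$ with respect to their product. The kernel $(-1)^\chi$ annihilates constants. By Parseval's identity it has operator norm $\rho=2^{-\ell/2}$ on $L^2$ of the uniform law. So, under either $\lambda_j$,

$$|\operatorname{Cov}(f(s^1),g(s^2))|\le\frac\rho2(\operatorname{Var}f+\operatorname{Var}g).\tag{4.1}$$

Take the prior $\lambda_1$, a deterministic policy and a time $n$. Each observer's own measurements are i.i.d. and uniform. Define

$$e^i_k=1\{U^i_k=Y^i_k\},\qquad h^i_k=E\Big[\prod_{j=k}^{n-1}e^i_j\,\Big|\,Y^i_{[0,k)}\Big],\qquad \Gamma_k=1\{\chi(X_k)=0\}-d.$$

Thus $h^i_n=1$, and $h^i_k$ is the average of $e^i_kh^i_{k+1}$ over $Y^i_k$.

The transition rule gives $E[\Gamma_{k+1}|X_{[0,k]}]\le e^1_ke^2_k\Gamma_k$. Multiply by $h^1_{k+1}h^2_{k+1}$, and then apply (4.1) conditionally on $X_{[0,k)}$ and $\chi(X_k)$. We obtain

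$$\begin{aligned}E[\Gamma_{k+1}h^1_{k+1}h^2_{k+1}]&\le E\big[\Gamma_k\,(e^1_kh^1_{k+1})(e^2_kh^2_{k+1})\big]\\&\le E[\Gamma_kh^1_kh^2_k]+\frac\rho2\sum_{i=1}^2E\big[(h^i_{k+1})^2-(h^i_k)^2\big].\end{aligned}$$

Sum over $0\le k<n$. Since $\Gamma_0\le0$, the result is $E\Gamma_n\le\rho$. So the expected cost is at least $1-d-\rho$ at every time. Conditioning on the randomness extends this to all policies. Therefore $\mathcal V(\lambda_1)\ge1-d-2^{-\ell/2}$, and $\ell$ is arbitrary. $\square$

## 5. An Application

Consider a multi-sensor version of the additive Gaussian system of [19]:

$$X_{n+1}=f(X_n)+N(0,\sigma_0^2),\qquad Y^i_n=g_i(X_n)+N(0,\sigma_i^2),\quad i=2,\dots,m.$$

The noises are independent, with positive variances. The functions are measurable, with $|f|\le t_0$ and $|g_i|\le t_i$. The first sensor is arbitrary and may be noiseless. Each sensor selects one of finitely many symbols, and the bounded cost may be, for example, the error of a fixed fusion rule applied to these symbols.

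If $f$ is not constant, $T$ is not mixing, so the exponential bound of Lemma 3.2 is unavailable. However, with $\Phi$ the standard normal distribution function,

$$\delta(T)\ge2\Phi(-t_0/\sigma_0)>0,\qquad \delta(Q^i)\ge2\Phi(-t_i/\sigma_i)>0.$$

Corollary 3.10 therefore applies at every signal-to-noise ratio. For each accuracy, one set of time-invariant local window rules is near optimal under all priors. Table 5.1 lists the guaranteed exponent when the ratios $\sigma_i/t_i$ are all equal.

| $\sigma_i/t_i$ | 1 | 2 | 4 |
|---|---|---|---|
| Lower bound on the coefficients | 0.32 | 0.62 | 0.80 |
| Exponent $r$ | 0.015 | 0.12 | 0.31 |

*Table 5.1. Approximate exponents in Corollary 3.10. In the first column, the coefficient bounds give $\alpha\approx1.15$ in (2.1), so that condition is not met.*

## 6. Conclusion

For control-free teams with conditionally independent sensors, finite action sets and bounded costs, we have determined which Dobrushin bounds force the prior to be forgotten. The transition coefficient must be positive, and so must all measurement coefficients but one. The joint study of the two kernels proposed in [19] is thus necessary as soon as there are two observers. Under this condition the worst-case rate is polynomial.

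Three questions are not settled here: the best exponent, whether the rate is exponential when every sensor has a positive coefficient, and whether positive measurement coefficients restore forgetting in controlled models.
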